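\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem,graphicx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Global Convergence Rates for Lipschitz Generative Adversarial Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study whether generated samples that follow a Lipschitz-penalized discriminator reach the real distribution. Zhou et al.\ showed, for a broad family of objectives, that the optimal discriminator points generated samples at real ones and that the equilibrium is unique. We first show that these properties do not imply convergence: for every small step size, there is an example in which gradient updating stays far from the real distribution forever. We then prove that a small amount of noise restores convergence for the whole family. For arbitrary real and initial distributions on an $n$-dimensional box of unit diameter, $O(n\varepsilon^{-9}\log(n/\varepsilon))$ noisy gradient steps on the minimax objective reach Wasserstein distance $\varepsilon$, even with approximately optimal discriminators. Finally, we prove that implicit gradient steps converge without noise, for every step size $\eta$ and every generator loss with negative derivative. Their rate after $t$ steps is $O(1/(\eta t))$, which is dimension-free and sharp. The real distribution needs no density, connected support or functional inequality.
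\end{abstract}

\section{Introduction}

In Generative Adversarial Networks (GANs) \citep{gan}, the gradient of a discriminative function $f$ is used to move a generated distribution $P_g$ towards a real distribution $P_r$. \citet{zhou18} proposed to penalize the Lipschitz constant $k(f)$ in a broad family of objectives that includes Wasserstein GAN \citep{wgan}. Their main theorem says that the optimal $f^*$ creates \emph{bounding relationships} $|f^*(y)-f^*(x)|=k(f^*)\|y-x\|$ between samples, and that $P_g=P_r$ is the only Nash equilibrium. They interpret this as a guarantee of convergence. However, the theorem concerns a fixed pair of distributions, and it does not say whether the equilibrium is approached.

In this paper, we strengthen that theorem to a global convergence theorem with rates. Table~\ref{table1} compares it with the closest results known to us.

In Section~\ref{sec_fail}, we show that plain gradient updating can fail even when the supports are disjoint and every gradient points at a real sample. In Section~\ref{sec_main}, we present the main result. The samples in bounding relationships have mass at least a constant times $W_1(P_g,P_r)$, and both noisy and implicit gradient steps turn this into convergence from any initialization. In Section~\ref{sec_scope}, we discuss the scope of the guarantee. All proofs are in the Appendix.

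\begin{table}[h]
\caption{Guarantees for samples that follow a Lipschitz discriminator.}
\label{table1}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|}
\hline
 & Objective & Guarantee \\ \hline
\citet{zhou18,zhou19} & whole family & bounding relationships, unique equilibrium \\ \hline
\citet{ttc} & Wasserstein & geometric decay until a step exceeds the shortest transport length \\ \hline
\citet{gu} & Lipschitz $f$-divergences & dissipation identity along smooth solutions \\ \hline
\citet{malik} & Wasserstein & a limit curve exists along a sequence of step sizes $\eta\to0$ \\ \hline
Theorem~\ref{main}(b), noisy steps & whole family & $W_1\le\varepsilon$ after $O(n\varepsilon^{-9}\log(n/\varepsilon))$ steps \\ \hline
Theorem~\ref{main}(c,d), implicit steps & whole family & $W_1=O(1/(\eta t))$, with a matching lower bound \\ \hline
\end{tabular}}
\end{table}

\section{Pointing at Real Samples Does Not Ensure Convergence}\label{sec_fail}

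\subsection{The family of objectives}

Fix $P_r$ and $\lambda>0$. For a generated distribution $P$ and a Lipschitz function $f$, let
\begin{equation}
J_P(f)=\E_{x\sim P}[\phi(f(x))]+\E_{x\sim P_r}[\varphi(f(x))]+\lambda\,k(f)^2,
\qquad D(P)=-\inf_f J_P(f).
\end{equation}
A minimizer of $J_P$ is called \emph{optimal for $P$}. The losses $\phi,\varphi$ are $C^2$ and satisfy the conditions of \citet{zhou18}:
\begin{equation}\label{family}
\phi'>0,\quad \phi''\ge0,\qquad \varphi'<0,\quad \varphi''\ge0,\qquad \phi'(a)+\varphi'(a)=0\ \text{ for some } a.
\end{equation}
Examples are $\phi(x)=\varphi(-x)=x$, $\log(1+e^x)$, $x+\sqrt{x^2+1}$ and $e^x$. By shifting $f$, subtracting constants and dividing the objective by $\phi'(a)$, we assume throughout that
\[
\phi(0)=\varphi(0)=0,\qquad \phi'(0)=1=-\varphi'(0).
\]
In particular, $\phi(s)\ge s$ and $\varphi(s)\ge -s$. The generator minimizes $\E[\psi(f(x))]$, where $\psi$ is $C^1$ and $\psi'<0$. The minimax game is the case $\psi=-\phi$. We write $\bar P$ for the support of $P$, and $W_1,W_2$ for the Wasserstein distances of the Euclidean norm.

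\subsection{Plain gradient updating can circulate forever}

\begin{theorem}\label{cycle}
Let $\phi(x)=\varphi(-x)=x$. For every $0<\eta\le\lambda$ there are finitely supported $P_g,P_r$ on a triangle of side $1/2$ in $\R^2$, and an optimal $f^*$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the supports are disjoint and $W_1(P_g,P_r)\ge 1/13$;
\item at every $x\in\bar P_g$, the gradient $\nabla f^*(x)$ exists, is nonzero and points at a real sample;
\item the update $x\mapsto x+\eta\nabla f^*(x)$ maps $P_g$ to itself.
\end{enumerate}
\end{theorem}

The generated samples travel around the triangle. On one side they make real progress. On the other two sides, each sample overshoots a nearby real sample and lands just behind the next one, which carries it back to the start. The construction is in Appendix~\ref{app_cycle}. It shows that no positive step size is small enough to work for all distributions.

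\section{A General Solution: Noisy or Implicit Updating}\label{sec_main}

\subsection{The main result}

Let all distributions live on a compact convex set $K\subset\R^n$, scaled to have diameter $1$. Define
\[
\cF=\{f:K\to\R \;:\; k(f)\le1/\lambda,\ |f|\le1/\lambda\}.
\]
This class always contains an optimal function (Lemma~\ref{compare}). We consider two ways of updating a sample $x_t$, whose distribution we denote by $P_t$.

\textbf{Noisy updating.} Here $K=\prod_{i=1}^n[0,\ell_i]$ is a box, and $R:\R^n\to K$ folds space onto $K$ by reflection in its faces. Let $\xi_{-1},\xi_0,\dots$ be independent standard Gaussian vectors. From an arbitrary independent random point $x_{\rm init}\in K$, set $x_0=R(x_{\rm init}+\sigma\xi_{-1})$ and
\begin{equation}\label{noisy}
x_{t+1}=R\big(x_t+\eta\,\phi'(f_t(x_t))\,\nabla f_t(x_t)+\sigma\xi_t\big),
\qquad f_t\in\cF,\quad J_{P_t}(f_t)\le\min J_{P_t}+\eta .
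\end{equation}
This is a gradient step of the minimax generator, plus noise. Any deterministic choice of such $f_t$ is allowed. Each $P_t$ has a density, so the gradient exists almost surely by Rademacher's theorem.

\textbf{Implicit updating.} Here $K$ and $\psi$ are general, and almost surely
\begin{equation}\label{implicit}
x_{t+1}\in\argmin_{z\in K}\Big[\psi(f_{t+1}(z))+\frac{\|z-x_t\|^2}{2\eta}\Big],
\qquad f_{t+1}\in\cF\ \text{ optimal for } P_{t+1}.
\end{equation}
Ties may be broken at random. At interior points of differentiability, Eq.~(\ref{implicit}) gives $x_{t+1}=x_t-\eta\nabla(\psi\circ f_{t+1})(x_{t+1})$, so the gradient is evaluated after the step.

\begin{theorem}\label{main}
Assume Eq.~(\ref{family}). There are constants $c,C>0$, depending only on $\phi,\varphi,\psi,\lambda$, such that the following hold in every dimension $n$. In (a)--(c), the real distribution and the generated or initial distribution are arbitrary.
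\begin{enumerate}[label=(\alph*)]
\item Let $f^*\in\cF$ be optimal for $P_g$, and let
\[
S=\{x\in K:\ f^*(y)-f^*(x)=k(f^*)\|y-x\|\ \text{ for some } y\in\bar P_r,\ y\ne x\}.
\]
Then $S\supseteq\bar P_g\setminus\bar P_r$, and both $k(f^*)$ and $P_g(S)$ are at least $c\,W_1(P_g,P_r)$.
\item Let $0<\varepsilon\le1/3$, $L=\log(n/\varepsilon)$, $\sigma=\varepsilon^5/(nL)$ and $\eta=\varepsilon^8/(nL)$. Noisy updating satisfies
\[
W_1(P_t,P_r)\le C\varepsilon\qquad\text{for all } t\ge \frac1{\varepsilon\eta}=\frac{nL}{\varepsilon^9}.
\]
\item For every $\eta>0$, an implicit step exists from every distribution, and every sequence of implicit steps satisfies
\[
W_1(P_t,P_r)\le \frac{C}{\eta t}\qquad\text{for all } t\ge1.
\]
\item For every $\eta>0$ and $t\ge1$, there are $P_r$ and $P_0$ such that every sequence of implicit steps has $W_1(P_t,P_r)\ge c\min\{1,1/(\eta t)\}$.
\end{enumerate}
\end{theorem}

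When the supports coincide and $P_g\ne P_r$, \citet{zhou18} obtain one bounding pair. Property (a) gives a definite mass of such pairs, with a definite slope. It also recovers their uniqueness statement: at a Nash equilibrium $P_g$ is concentrated on the maximizers of $f^*$, so $k(f^*)P_g(S)=0$ and $P_g=P_r$. Properties (b) and (c) show that this equilibrium is approached from everywhere. Both reach accuracy of order $\varepsilon$ at training time $\eta t=1/\varepsilon$. Property (d) shows that the rate in (c) is sharp for every objective in the family.

\subsection{The optimal discriminator couples reweighted distributions}

The following description of $f^*$ is our starting point. It needs no densities, smoothness or bounded supports. Optimality conditions of this type are known for Lipschitz-regularized $f$-divergences \citep{terjek}; we prove the form we need in Appendix~\ref{app_static}.

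\begin{theorem}\label{coupling}
Let $P_g,P_r$ have finite first moments on $\R^n$. Let $f^*$ be optimal for $P_g$, and put $k=k(f^*)$. Then
\[
\tilde P_g=\phi'(f^*)\,P_g\qquad\text{and}\qquad \tilde P_r=-\varphi'(f^*)\,P_r
\]
are finite measures of equal mass. Every $W_1$-optimal coupling $\pi$ of them satisfies
\begin{equation}\label{eq_coupling}
\int\|y-x\|\,d\pi=2\lambda k,\qquad f^*(y)-f^*(x)=k\|y-x\|\quad\text{on the support of }\pi .
\end{equation}
\end{theorem}

\subsection{The Lipschitz penalty ensures progress at every scale}

Eq.~(\ref{eq_coupling}) ties the slope $k$ to the amount of transport that remains. On $K$, it implies that $k$, $\sqrt D$ and $W_1(P_g,P_r)$ are comparable, and that a mass of order at least $k$ sees the full slope $k$. An implicit step therefore decreases $D$ by order at least $\eta k^3$, that is, $\eta D^{3/2}$. This gives (c).

An explicit step need not decrease $D$, as Theorem~\ref{cycle} shows. Moreover, $\nabla f_t$ can be discontinuous in space and can change abruptly between steps. The proof of (b) rests on two further facts. First, moving samples along a suitable coupling $\pi$ lowers $D$ at an entropy cost proportional to $n$, however singular $P_r$ is (Lemma~\ref{displace}). Second, the noisy update is nearly reversible on average over time (Lemma~\ref{reverse}). This allows us to replace the discriminator by a smoothed one in the analysis, and limits the harm done by overshooting.

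\section{Extended Discussions}\label{sec_scope}

\subsection{No mode remains collapsed}

Theorem~\ref{main} covers empirical distributions, distributions on manifolds and widely separated modes. Since $W_1$ controls the expectation of every Lipschitz function, the weights of separated modes are recovered along with their locations. The bound does not deteriorate when the density of $P_r$ between the modes vanishes.

\subsection{What the guarantee does not cover}

As in the analysis of \citet{zhou18}, samples move freely and the discriminator sees the distributions themselves. We do not treat a parametrized generator, sampling error or the cost of training $f_t$. The rates require a bounded domain. Scaling a domain of diameter $\Delta$ to diameter $1$ replaces $\lambda$ by $\lambda/\Delta^2$, and the constants depend on this rescaled value. Finally, the example in Theorem~\ref{cycle} depends on $\eta$, so it does not decide what plain updating does for fixed distributions as $\eta\to0$.

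\section{Conclusion}

We have shown that bounding relationships and a unique equilibrium do not by themselves make gradient updating converge. With small noise or implicit steps, every objective satisfying Eq.~(\ref{family}) does lead to the real distribution, at a rate that is uniform over all real and initial distributions on a bounded domain.

\textbf{Remark 1:} \citet{zhou18} left the influence of $\psi$ for future work. For implicit updating, (c) and (d) show that $\psi$ affects only the constant in the worst-case rate. For noisy updating, our proof needs $\psi=-\phi$.

\textbf{Remark 2:} We do not claim that the exponent $9$ in (b) is optimal.

\section{Related Work}

\citet{zhou19} added existence and uniqueness of $f^*$ under strict convexity to the results of \citet{zhou18}. \citet{farnia}, \citet{birrell} and \citet{terjek} identified Lipschitz-regularized $f$-divergences as infimal convolutions with a Wasserstein term. In particular, \citet{terjek} allows a penalty on the Lipschitz constant and shows, on compact spaces, that an optimal discriminator is a multiple of a Kantorovich potential. Theorem~\ref{coupling} is a variant of this. These works do not analyze the updating of samples.

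The closest convergence result is by \citet{ttc}. For the Wasserstein objective and an initial density, they prove geometric decay as long as the step is shorter than the minimal transport length. Their step is proportional to $W_1$, as in Theorem~\ref{cycle}, and their guarantee stops when overshooting can begin. \citet{malik} prove subsequential convergence of the explicit scheme to a curve as the step size vanishes, assuming that the iterates have densities. That theorem does not say that the curve tends to $P_r$. \citet{gu} introduce particle flows for Lipschitz-constrained $f$-divergences and derive a dissipation identity for smooth solutions. For parametrized generators, \citet{chu} give smoothness conditions that ensure stationarity.

Eq.~(\ref{noisy}) is a mean-field Langevin algorithm. The standard global rates for such dynamics \citep{nitanda,chizat} assume a smooth objective and a uniform log-Sobolev inequality, and the general bound on its constant is exponential in the inverse temperature. We use neither assumption.

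Several proof techniques are borrowed. Using a Moreau envelope as a Lyapunov function is due to \citet{davis}. Analyzing a Langevin step through the variational inequality of the heat flow is due to \citet{durmus}. Controlling an interpolated density by discretizing the target follows \citet{santambrogio}. Implicit updating is a game version of the scheme of \citet{jko}, and deriving its rate from a \L ojasiewicz inequality follows \citet{attouch}.

\appendix

\section{Proof of Theorem~\ref{coupling} and Theorem~\ref{main}(a)}\label{app_static}

We use Kantorovich--Rubinstein duality \citep[Theorems 1.3 and 1.14]{villani}. For finite measures $\mu,\nu$ of equal mass, the minimal transport cost is attained and equals the supremum of $\int h\,d(\nu-\mu)$ over bounded $1$-Lipschitz $h$.

\begin{proof}[Proof of Theorem~\ref{coupling}]
Write $f=f^*$. Since $J_{P_g}(f)\le J_{P_g}(0)=0$, both loss terms are integrable.

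(i) By convexity, $[\phi(v)-\phi((1-s)v)]/s$ increases to $v\phi'(v)$ as $s\downarrow0$, and it is at least $\phi(v)\ge v$ for $0<s\le1$. The same holds for $\varphi$, with lower bound $-v$. Monotone convergence in $[J_{P_g}(f)-J_{P_g}((1-s)f)]/s\le0$ gives
\begin{equation}\label{scale}
\int f\,d\tilde P_g-\int f\,d\tilde P_r+2\lambda k^2\le0 .
\end{equation}
The integrands $f\phi'(f)$ and $f\varphi'(f)$ have integrable lower bounds, so both integrals are finite. The weights $\phi'(f)$ and $-\varphi'(f)$ are bounded on $\{|f|\le1\}$. Hence $\tilde P_g$ and $\tilde P_r$ are finite.

(ii) Let $h$ be Lipschitz with compact support. Since $k(f+sh)\le k+s\,k(h)$, optimality as $s\downarrow0$ gives
\[
\int h\,d(\tilde P_r-\tilde P_g)\le2\lambda k\cdot k(h).
\]
This extends to bounded Lipschitz $h$. Indeed, multiplying $h$ by $\min\{1,(2-\|x\|/m)_+\}$ raises its Lipschitz constant by at most $\|h\|_\infty/m$, and we let $m\to\infty$. Taking $h=\pm1$ shows that the masses agree. By duality, an optimal coupling $\pi$ has cost at most $2\lambda k$.

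(iii) Combining this with Eq.~(\ref{scale}),
\[
2\lambda k^2\le\int[f(y)-f(x)]\,d\pi\le k\int\|y-x\|\,d\pi\le2\lambda k^2 .
\]
If $k>0$, equality throughout and continuity of $f$ give Eq.~(\ref{eq_coupling}). If $k=0$, it follows from (ii).
\end{proof}

From now on we work on $K$. A Lipschitz function on $K$ extends to $\R^n$ with the same constant, so Theorem~\ref{coupling} applies. Fix $c_0,C_0>0$ such that, on $[-1/\lambda,1/\lambda]$,
\[
c_0\le\phi',\,-\varphi',\,-\psi'\le C_0,\qquad \phi'',\varphi''\le C_0,
\]
and put $G=C_0/\lambda$. Then $\phi\circ f$ is $G$-Lipschitz for every $f\in\cF$. The letters $c,C$ denote positive constants that depend only on $c_0,C_0,\lambda$ and may change from line to line.

\begin{lemma}\label{compare}
Every $P$ on $K$ has an optimal function in $\cF$, and all its optimal functions have the same Lipschitz constant $k$. With $W=W_1(P,P_r)$,
\[
\lambda k^2\le D(P)\le kW-\lambda k^2,\qquad 2\lambda k\le W\le2(\lambda+C_0)k .
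\]
In particular, $k^2$, $W^2$ and $D(P)$ are comparable up to constants. Moreover, $|D(P)-D(P')|\le G\,W_1(P,P')$.
\end{lemma}

\begin{proof}
From $\phi(s)\ge s$ and $\varphi(s)\ge-s$ we get
\begin{equation}\label{lower}
J_P(f)\ge-k(f)W+\lambda k(f)^2 .
\end{equation}
As $W\le1$ and $J_P(0)=0$, we may restrict to $k(f)\le1/\lambda$. If $f\ge0$ on $K$, the derivative of $J_P$ under adding a constant is at least $\phi'(0)+\varphi'(0)=0$. If $f\le0$, it is at most $0$. So we can shift any $f$, without increasing $J_P$, until it vanishes somewhere on $K$. Then $|f|\le k(f)$ and $f\in\cF$. The class $\cF$ is compact in $C(K)$ and $J_P$ is lower semicontinuous. Hence there is an optimal $f\in\cF$ with $|f|\le k(f)$. If two optimal functions had different Lipschitz constants, their average would have a smaller objective.

Convexity gives $\phi(s)\le s\phi'(s)$ and $\varphi(s)\le s\varphi'(s)$. So Eq.~(\ref{scale}) implies $D(P)\ge\lambda k^2$. Eq.~(\ref{lower}) gives the upper bound on $D(P)$, and the two bounds imply $2\lambda k\le W$.

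Since $|f|\le k$, the weights $\phi'(f)$ and $-\varphi'(f)$ differ from $1$ by at most $C_0k$. Any $1$-Lipschitz $h$ can be shifted so that $|h|\le1$ on $K$. Then Eq.~(\ref{eq_coupling}) gives $\int h\,d(P_r-P)\le2\lambda k+2C_0k$, which bounds $W$.

Finally, $D$ is the maximum over $f\in\cF$ of the functions $P\mapsto-J_P(f)$, each of which is $G$-Lipschitz for $W_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
The set $S$ is a countable union of compact sets, so it is measurable. Let $\pi$ be as in Theorem~\ref{coupling}. Its support is compact, lies in $\bar P_g\times\bar P_r$ and projects onto $\bar P_g$. Every $(x,y)$ in it with $x\ne y$ has $x\in S$. This shows $S\supseteq\bar P_g\setminus\bar P_r$. As $K$ has diameter $1$, it also shows
\begin{equation}\label{mass}
2\lambda k=\int\|y-x\|\,d\pi\le\tilde P_g(S)\le C_0P_g(S).
\end{equation}
Lemma~\ref{compare} gives $k\ge cW_1(P_g,P_r)$, which completes the proof.
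\end{proof}

\section{Proof of Theorem~\ref{main}(b)}\label{app_noisy}

\subsection{Notation and standard inequalities}

For $P$ with density $p$ on the box $K$, let $H(P)=\int p\log(|K|\,p)\ge0$, where $|K|$ is the volume. Set $H(P)=\infty$ if $P$ has no density. The functional $H$ is weakly lower semicontinuous.

Let $\mathcal G$ be the group of isometries generated by the reflections in the faces of $K$. The sets $gK$, $g\in\mathcal G$, tile $\R^n$. The map $R$ is $1$-Lipschitz, fixes $K$ pointwise and satisfies $R\circ g=R$. Let $\gamma$ be the density of $N(0,\sigma^2I)$. For $z\in\R^n$, the density of $R(z+\sigma\xi)$ is
\[
q(z,y)=\sum_{g\in\mathcal G}\gamma(gy-z),\qquad y\in K .
\]
It is symmetric on $K\times K$ and bounded below by a positive number. We write $QP$ for the distribution of $R(x+\sigma\xi)$ with $x\sim P$. Using the same $\xi$ for two distributions shows that $Q$ does not increase $W_1$.

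The kernel $q$ is a product over coordinates, and its $i$-th factor sums a Gaussian density over two lattices of spacing $2\ell_i$. By unimodality, each lattice sum is at most $1/(2\ell_i)+1/(\sqrt{2\pi}\sigma)$. Hence $|K|\,q\le(1+1/\sigma)^n$. Every $P_t$ and $QP_t$ is a mixture of the densities $q(z,\cdot)$, so
\[
H(P_t),\ H(QP_t)\ \le\ \bar H:=n\log(1+1/\sigma).
\]

We use three known inequalities. The first is Pinsker's inequality $\|\mu-\nu\|_1\le\sqrt{2\KL(\mu\|\nu)}$. The second is the Gaussian transport inequality \citep{talagrand}, which passes to images under the $1$-Lipschitz map $R$:
\begin{equation}\label{T1}
W_1(\mu,q(y,\cdot))\le\sigma\sqrt{2\KL(\mu\,\|\,q(y,\cdot))}.
\end{equation}
The third is the evolution variational inequality for the heat flow on a convex set with reflecting boundary \citep{asz}. The operator $Q$ is this flow at time $\sigma^2/2$, and $H$ decreases along it. The integrated inequality therefore reads
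\begin{equation}\label{EVI}
W_2^2(Q\mu,\rho)-W_2^2(\mu,\rho)\le\sigma^2\,[H(\rho)-H(Q\mu)]\qquad\text{for all }\mu,\rho\text{ on }K.
\end{equation}

Finally, define
\[
\beta=\frac{\sigma^2}{2\eta},\qquad \kappa=\frac{\eta G}{\sigma},\qquad \tau=\frac{\sigma}{8G},\qquad F=D+\beta H,\qquad \nu_t=QP_t .
\]
We have $\kappa=G\varepsilon^3$. We may assume $\kappa\le1/16$, since otherwise the claim follows from $W_1\le1$ by enlarging $C$. Thus $\tau\ge2\eta$.

\subsection{A descent direction with small entropy cost}

\begin{lemma}\label{displace}
Let $H(\rho)<\infty$, and let $k$ be the Lipschitz constant of the optimal functions for $\rho$. There are distributions $\rho^s$ on $K$, $0<s<1$, such that
\[
D(\rho^s)\le D(\rho)-(2s-s^2)\lambda k^2,\qquad
W_2^2(\rho,\rho^s)\le Cks^2,\qquad
H(\rho^s)\le H(\rho)-n\log(1-s).
\]
\end{lemma}

\begin{proof}
Let $f\in\cF$ be optimal for $\rho$, and put $A=\phi'(f)\rho$ and $B=-\varphi'(f)P_r$. Choose finitely supported measures $B_j\to B$ on $K$ with the same mass as $B$. Let $\pi_j$ be an optimal coupling of $A$ and $B_j$ for the cost $\chi_j(y-x)$, where $\chi_j(v)=\|v\|+\|v\|^2/j$. Then
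\[
\int\|y-x\|\,d\pi_j\le W_1(A,B_j)+A(K)/j .
\]
So a subsequence converges weakly to a $W_1$-optimal coupling $\pi$ of $A$ and $B$.

The probability measures $\pi/\phi'(f(x))$ and $\pi_j/\phi'(f(x))$ have first marginal $\rho$. Let $\rho^s$ and $\rho_j^s$ be their images under $(x,y)\mapsto x^s=(1-s)x+sy$. Then $\rho_j^s\to\rho^s$ weakly along the subsequence.

(i) \emph{Objective.} Let $h$ be Lipschitz. The tangent inequalities for $\phi$ at $f(x)$ and for $\varphi$ at $f(y)$, followed by Eq.~(\ref{eq_coupling}), give
\begin{align*}
J_{\rho^s}(h)&\ge J_\rho(f)-\lambda k^2+\int\big[h(x^s)-f(x)-h(y)+f(y)\big]\,d\pi+\lambda k(h)^2\\
&\ge J_\rho(f)+\lambda k^2-2\lambda k(1-s)\,k(h)+\lambda k(h)^2\\
&\ge J_\rho(f)+\lambda k^2-\lambda k^2(1-s)^2 .
\end{align*}
Taking the infimum over $h$ proves the first claim.

(ii) \emph{Distance.} We have $W_2^2(\rho,\rho^s)\le s^2c_0^{-1}\int\|y-x\|^2d\pi\le2\lambda ks^2/c_0$.

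(iii) \emph{Entropy.} We claim that $(x,y)\mapsto x^s$ is injective on the support of $\pi_j$. Suppose $(x,y)$ and $(x',y')$ have the same image, and put $v=y-x$ and $v'=y'-x'$. Then
\[
y'-x=sv+(1-s)v',\qquad y-x'=sv'+(1-s)v .
\]
If $v\ne v'$, strict convexity gives $\chi_j(y'-x)+\chi_j(y-x')<\chi_j(v)+\chi_j(v')$. This contradicts the cyclical monotonicity of the support of an optimal coupling. So $v=v'$, and the pairs coincide.

Split the density of $\rho$ as $p=\sum_ip_i$, according to the atom $y_i$ of $B_j$ to which the mass is sent. The image of $p_i$ has density $(1-s)^{-n}p_i\big((z-sy_i)/(1-s)\big)$. By injectivity, these images live on disjoint sets. Therefore
\[
H(\rho_j^s)=\sum_i\int p_i\log(|K|\,p_i)-n\log(1-s)\le H(\rho)-n\log(1-s).
\]
Lower semicontinuity of $H$ completes the proof.
\end{proof}

\subsection{The noisy update is nearly reversible}

Let $p_t$ and $\bar p_t$ be the densities of $P_t$ and $\nu_t$.

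\begin{lemma}\label{reverse}
There are numbers $\theta_t\ge2\kappa$ with $\frac1N\sum_{t<N}\theta_t\le3\kappa+\sqrt{2\bar H/N}$ for all $N\ge1$, such that
\[
\iint_{K\times K}|p_t(z)-\bar p_t(y)|\,q(z,y)\,dz\,dy\le\theta_t,\qquad
W_1(P_t,\nu_{t+1})\le\sigma\theta_t,\qquad W_1(P_t,Q\nu_t)\le\sigma\theta_t .
\]
\end{lemma}

\begin{proof}
Let $u=-\phi\circ f_t$. Consider three probability densities on $K\times K$:
\[
\Pi=p_t(z)\,q(z-\eta\nabla u(z),y),\qquad \Pi^0=p_t(z)\,q(z,y),\qquad \Pi^1=p_{t+1}(y)\,q(y,z).
\]
The first is the density of $(x_t,x_{t+1})$. Two Gaussians of covariance $\sigma^2I$ whose means differ by at most $\eta G$ have relative entropy at most $\kappa^2/2$, and applying $R$ cannot increase it. So $\KL(\Pi\|\Pi^0)\le\kappa^2/2$. By symmetry of $q$, we have $\Pi^0/\Pi^1=p_t(z)/p_{t+1}(y)$. Hence
\[
0\le\KL(\Pi\|\Pi^1)\le e_t:=\kappa^2/2+H(P_t)-H(P_{t+1}).
\]
Put $\theta_t=2\kappa+\sqrt{2e_t}$. Since $\sum_{t<N}e_t\le N\kappa^2/2+\bar H$, the Cauchy--Schwarz inequality gives the bound on the average of $\theta_t$.

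By Pinsker's inequality, $\|\Pi-\Pi^0\|_1\le\kappa$ and $\|\Pi-\Pi^1\|_1\le\sqrt{2e_t}$. Taking $y$-marginals in the former gives $\|p_{t+1}-\bar p_t\|_1\le\kappa$. The double integral is at most $\|\Pi^0-\Pi^1\|_1+\|p_{t+1}-\bar p_t\|_1\le\theta_t$.

The densities $\Pi$ and $\Pi^1$ have the same $y$-marginal, and their $z$-marginals are $P_t$ and $\nu_{t+1}$. Apply Eq.~(\ref{T1}) conditionally on $y$ and average with Jensen's inequality. This gives $W_1(P_t,\nu_{t+1})\le\sigma\sqrt{2e_t}$. Finally, $W_1(\nu_{t+1},Q\nu_t)\le W_1(P_{t+1},\nu_t)\le\eta G=\sigma\kappa$, and the triangle inequality gives the last claim.
\end{proof}

\subsection{The effect of one step}

\begin{lemma}\label{step}
Let $H(\rho)<\infty$, $d=W_2(\nu_t,\rho)$ and $w=W_2(\rho,Q\rho)$. Then
\[
\frac{W_2^2(\nu_{t+1},\rho)-d^2}{2\eta}\le F(\rho)-F(\nu_{t+1})+\frac{d^2}{8\tau}+Gw+3G\sigma\theta_t+\eta\Big(1+\frac{G^2}2\Big).
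\]
\end{lemma}

\begin{proof}
Let $u=-\phi\circ f_t\circ R$. It is $G$-Lipschitz on $\R^n$ and invariant under $\mathcal G$. Its smoothing $\bar u=u*\gamma$ satisfies $\int\bar u\,d\mu=\int u\,dQ\mu$. For a unit vector $v$,
\begin{equation}\label{hess}
|v^\top\nabla^2\bar u(y)\,v|=\sigma^{-1}\big|\E[\langle\nabla u(y+\sigma\xi),v\rangle\langle\xi,v\rangle]\big|\le G/\sigma .
\end{equation}

(i) \emph{Unfolding the step.} Let $g\in\mathcal G$ be the almost surely unique element with $g(x_t+\sigma\xi_t)\in K$. Put $Y=g(x_t+\sigma\xi_t)$ and $Z=g(x_t)$. Changing variables on each tile shows that $(Z,Y)$ has density $p_t(Rz)\gamma(y-z)$ on $\R^n\times K$, and $Y\sim\nu_t$. By invariance, the linear part of $g$ maps $\nabla u(x_t)$ to $\nabla u(Z)$. Hence
\[
x_{t+1}=R\big(Y-\eta\nabla u(Z)\big).
\]
Let $\hat Y\sim\rho$ be coupled with $Y$ optimally for $W_2$, and be independent of $Z$ given $Y$. Since $R$ is $1$-Lipschitz and fixes $\hat Y$,
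\begin{equation}\label{drift}
W_2^2(P_{t+1},\rho)\le d^2-2\eta\,\E\langle\nabla u(Z),Y-\hat Y\rangle+\eta^2G^2 .
\end{equation}

(ii) \emph{Smoothing the gradient.} Let $b(y)=\E[\nabla u(Z)\mid Y=y]-\nabla\bar u(y)$. Then
\[
\bar p_t(y)\,b(y)=\int_{\R^n}\nabla u(z)\,[p_t(Rz)-\bar p_t(y)]\,\gamma(y-z)\,dz .
\]
Take norms, fold the integral back to $K$ and integrate in $y$. Lemma~\ref{reverse} gives $\E\|b(Y)\|\le G\theta_t$. As $\|b\|\le2G$, we get $\E\|b(Y)\|^2\le2G^2\theta_t$. By Young's inequality,
\[
|\E\langle b(Y),Y-\hat Y\rangle|\le\frac{G}{2\sigma}d^2+G\sigma\theta_t .
\]
By Eq.~(\ref{hess}), $\langle\nabla\bar u(Y),Y-\hat Y\rangle\ge\bar u(Y)-\bar u(\hat Y)-\frac G{2\sigma}\|Y-\hat Y\|^2$. With conditional independence, these two bounds give
\begin{equation}\label{inner}
\E\langle\nabla u(Z),Y-\hat Y\rangle\ge\int u\,d(Q\nu_t-Q\rho)-\frac G\sigma d^2-G\sigma\theta_t .
\end{equation}

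(iii) \emph{Using near-optimality.} By Eq.~(\ref{noisy}),
\[
\int u\,d(P_t-\rho)=J_\rho(f_t)-J_{P_t}(f_t)\ge D(P_t)-D(\rho)-\eta .
\]
By Lemma~\ref{reverse}, replacing $P_t$ by $Q\nu_t$ on the left costs at most $G\sigma\theta_t$. Replacing $D(P_t)$ by $D(\nu_{t+1})$ on the right costs at most the same, by Lemmas~\ref{compare} and~\ref{reverse}. Replacing $\rho$ by $Q\rho$ on the left costs at most $Gw$. Thus
\begin{equation}\label{gap}
\int u\,d(Q\nu_t-Q\rho)\ge D(\nu_{t+1})-D(\rho)-\eta-2G\sigma\theta_t-Gw .
\end{equation}

(iv) Eq.~(\ref{EVI}) gives $W_2^2(\nu_{t+1},\rho)\le W_2^2(P_{t+1},\rho)+2\eta\beta[H(\rho)-H(\nu_{t+1})]$. Combine this with Eqs.~(\ref{drift})--(\ref{gap}) and $G/\sigma=1/(8\tau)$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Define the Moreau envelope
\[
M_t=\min_\rho\Big[F(\rho)+\frac{W_2^2(\nu_t,\rho)}{2\tau}\Big].
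\]
By compactness and lower semicontinuity, the minimum is attained at some $\rho_t$, and $H(\rho_t)<\infty$. Put $d_t=W_2(\nu_t,\rho_t)$ and $a_t=d_t/\tau$.

(i) \emph{Smoothing hardly moves $\rho_t$.} Let $w=W_2(\rho_t,Q\rho_t)$. Eq.~(\ref{EVI}) with $\mu=\rho=\rho_t$ and Lemma~\ref{compare} give $F(Q\rho_t)\le F(\rho_t)+Gw-w^2/(2\eta)$. Comparing $\rho_t$ with $Q\rho_t$ in the definition of $M_t$,
\[
0\le Gw-\frac{w^2}{2\eta}+\frac{2d_tw+w^2}{2\tau}.
\]
Since $\tau\ge2\eta$, we get $w\le4\eta(G+a_t)$. By Young's inequality,
\[
Gw\le4\eta G^2+\frac{d_t^2}{8\tau}+\frac{32\eta^2G^2}{\tau}\le\frac{d_t^2}{8\tau}+20\eta G^2 .
\]

(ii) \emph{The envelope decreases up to a small error.} Apply Lemma~\ref{step} with $\rho=\rho_t$. Its left side is at least $\frac\tau\eta(M_{t+1}-M_t)$. On the right, $F(\rho_t)=M_t-d_t^2/(2\tau)$ and $F(\nu_{t+1})\ge M_{t+1}$. Also $\sigma=8G\tau$ and $\eta=8\tau\kappa\le4\tau\theta_t$. Therefore
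\[
\frac\tau\eta(M_{t+1}-M_t)\le M_t-M_{t+1}-\frac{d_t^2}{4\tau}+C\tau\theta_t .
\]
As $1\le1+\eta/\tau\le3/2$, this gives
\begin{equation}\label{decrease}
M_{t+1}\le M_t-\frac\eta6a_t^2+C_1\eta\theta_t
\end{equation}
for a constant $C_1$.

(iii) \emph{A \L ojasiewicz inequality.} Apply Lemma~\ref{displace} to $\rho_t$, with Lipschitz constant $k$. Comparing $\rho_t$ with $\rho_t^s$ in the definition of $M_t$,
\[
0\le-(2s-s^2)\lambda k^2-\beta n\log(1-s)+\frac{2d_ts\sqrt{Ck}+Cks^2}{2\tau}.
\]
Divide by $s$ and let $s\downarrow0$ to get $2\lambda k^2\le\beta n+Ca_t\sqrt k$. So either $\lambda k^2\le\beta n$ or $\lambda k^{3/2}\le Ca_t$. By Lemma~\ref{compare}, $D(\rho_t)\le C(\beta n+a_t^{4/3})$. Moreover,
\[
M_t\le F(\nu_t)\le D(\rho_t)+Gd_t+\beta\bar H,\qquad Gd_t=\sigma a_t/8\le\sigma(1+a_t^{4/3}).
\]
Since $\sigma\le1$, we have $n\le\bar H/\log2$. Hence, for a constant $C_2$,
\begin{equation}\label{loj}
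M_t\le C_2\big(\beta\bar H+\sigma+a_t^{4/3}\big).
\end{equation}

(iv) \emph{Solving the recursion.} Let $m_t=M_t-C_2(\beta\bar H+\sigma)-C_1\eta\sum_{j<t}\theta_j$. Eqs.~(\ref{decrease}) and (\ref{loj}) give
\[
m_{t+1}\le m_t-c\eta\,(m_t)_+^{3/2}.
\]
Fix $N\ge1$ and put $T=N\eta$. If $m_N>0$, all earlier terms are positive, and convexity of $m\mapsto m^{-1/2}$ gives $m_{t+1}^{-1/2}\ge m_t^{-1/2}+c\eta/2$ for $t<N$. So in all cases $m_N\le C/T^2$.

Since $H\ge0$ and $D$ is $G$-Lipschitz, $M_N\ge D(\nu_N)-G^2\tau/2$. Also $W_1(P_N,\nu_N)\le\sigma\sqrt n$. With Lemmas~\ref{compare} and~\ref{reverse}, we obtain
\begin{equation}\label{final}
W_1(P_N,P_r)^2\le C\,D(P_N)\le C\Big[\frac1{T^2}+\beta\bar H+\sigma\sqrt n+T\Big(\kappa+\sqrt{\bar H/N}\Big)\Big].
\end{equation}

(v) \emph{The parameters.} Take $N=\lceil nL\varepsilon^{-9}\rceil$, so that $1/\varepsilon\le T\le2/\varepsilon$. As $L\ge1$, we have $\bar H\le n\log(2nL/\varepsilon^5)\le7nL$. Moreover,
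\[
\beta=\frac{\varepsilon^2}{2nL},\qquad \sigma\sqrt n\le\varepsilon^5,\qquad \kappa=G\varepsilon^3,\qquad \bar H/N\le7\varepsilon^9 .
\]
Each term in Eq.~(\ref{final}) is thus at most $C\varepsilon^2$. The only property of $P_0$ that we used is that it is a mixture of the densities $q(z,\cdot)$. Every $P_t$ has this property, so for $t>N$ we apply the same bound starting from $P_{t-N}$.
\end{proof}

\section{Proof of Theorem~\ref{main}(c) and (d)}\label{app_implicit}

\begin{proof}[Proof of (c)]
(i) \emph{Existence.} Let $\Gamma$ be the set of probability measures on $K\times K$ with first marginal $P_t$. It is convex and weakly compact, and $\cF$ is convex and compact in $C(K)$. To $(\mu,f)\in\Gamma\times\cF$ assign the set of pairs $(\mu',f')$ such that:
\begin{itemize}[itemsep=0pt]
\item $\mu'$ minimizes $\int[\psi(f(z))+\|z-x\|^2/(2\eta)]\,d\mu'(x,z)$ over $\Gamma$;
\item $f'\in\cF$ is optimal for the second marginal of $\mu$.
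\end{itemize}
These sets are nonempty and convex. The graph is closed, because all the integrals are jointly continuous, while $k(f')^2$ is lower semicontinuous and does not depend on $\mu$. A correspondence with these properties on a compact convex subset of a locally convex space has a fixed point \citep{glicksberg}.

By measurable selection, the minimum in the first item is the integral of the pointwise minimum over $z$. So at a fixed point, $\mu$ is concentrated on pointwise minimizers. Taking $(x_t,x_{t+1})\sim\mu$ gives Eq.~(\ref{implicit}).

(ii) \emph{Descent.} Consider any implicit step. Write $x=x_t$, $z=x_{t+1}$, $f=f_{t+1}$, $k=k(f)$ and $D_t=D(P_t)$. Comparing $z$ with $x$ in Eq.~(\ref{implicit}),
\begin{equation}\label{prox}
\psi(f(x))-\psi(f(z))\ge\|z-x\|^2/(2\eta).
\end{equation}
Hence $f(z)-f(x)\ge\|z-x\|^2/(2C_0\eta)$. Since $D_t\ge-J_{P_t}(f)$ and $D_{t+1}=-J_{P_{t+1}}(f)$,
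\[
D_t-D_{t+1}\ge\E[\phi(f(z))-\phi(f(x))]\ge\frac{c_0}{2C_0\eta}\,\E\|z-x\|^2 .
\]
Let $S$ be the set of Theorem~\ref{main}(a) for $f$. Suppose $z\in S$, with partner $y$, and let $v=(y-z)/\|y-z\|$. The Lipschitz bound forces $f(z+sv)=f(z)+ks$ for $0\le s\le\|y-z\|$, and these points lie in $K$. Minimality of $z$ gives
\[
\psi'(f(z))\,k+\langle z-x,v\rangle/\eta\ge0,\qquad\text{so}\qquad\|z-x\|\ge c_0\eta k .
\]
By Eq.~(\ref{mass}), $P_{t+1}(S)\ge2\lambda k/C_0$. With Lemma~\ref{compare}, we conclude that
\[
D_t-D_{t+1}\ge c\eta k^3\ge c_1\eta D_{t+1}^{3/2}
\]
for a constant $c_1>0$.

(iii) \emph{Rate.} Suppose $D_{t+1}>0$. Then $P_{t+1}(S)>0$, so $c_0\eta k\le\operatorname{diam}K=1$. Hence $\eta\sqrt{D_{t+1}}\le C$, and
\[
D_{t+1}^{-1/2}-D_t^{-1/2}\ge D_{t+1}^{-1/2}\Big[1-\big(1+c_1\eta\sqrt{D_{t+1}}\big)^{-1/2}\Big]\ge c\eta .
\]
The sequence $D_t$ is nonincreasing, so summing gives $D_t\le C/(\eta t)^2$. Lemma~\ref{compare} converts this to the bound on $W_1$.
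\end{proof}

\begin{proof}[Proof of (d)]
Choose $y,y'\in K$ at distance $1$, and set
\[
\alpha=\min\Big\{1,\frac{\lambda}{2C_0\eta t}\Big\},\qquad P_r=\delta_y,\qquad P_0=(1-\alpha)\delta_y+\alpha\delta_{y'} .
\]
Eq.~(\ref{lower}) gives $D_0\le\alpha^2/(4\lambda)$. As $\lambda k(f_j)^2\le D_j\le D_0$, we have $k(f_j)\le\alpha/(2\lambda)$ for all $j\ge1$. By Eq.~(\ref{prox}),
\[
\|x_{j+1}-x_j\|\le2C_0\eta\,k(f_{j+1})\le C_0\eta\alpha/\lambda .
\]
In $t$ steps, the mass that starts at $y'$ therefore moves at most $1/2$. So $W_1(P_t,P_r)\ge\alpha/2$.
\end{proof}

\section{Proof of Theorem~\ref{cycle}}\label{app_cycle}

\begin{proof}
(i) \emph{The distributions.} Let $m\ge12$ be an integer nearest to $12\lambda/\eta$, and put $h=1/(2m)$ and $e=(1,0)$. Take the triangle with vertices $(0,0)$, $(1/2,0)$ and $(1/4,\sqrt3/4)$. Place $x_0,\dots,x_{3m-1}$ around its boundary at spacing $h$, with $x_0=x_{3m}=(0,0)$ and $x_m=(1/2,0)$. The vectors $v_i=(x_{i+1}-x_i)/h$ have unit length. For parameters $\omega\in[1/5,4/5]$ and $0<\delta\le h/40$, define
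\[
b=x_m-\omega he,\qquad
y_i=\begin{cases} b, & i<m,\\ x_i+\delta v_i, & i\ge m.\end{cases}
\]
Let $P_g$ and $P_r$ be the empirical distributions of $(x_i)_{i<3m}$ and $(y_i)_{i<3m}$. Their supports are disjoint, and $y_i-x_i$ is a positive multiple of $v_i$.

(ii) \emph{The discriminator.} The function $f_0(x)=\frac12(\langle x,e\rangle-\|x-b\|)$ is $1$-Lipschitz and has slope $1$ along the segment $I=[x_0-he,\,b]$. Suppose $z\ne z'$ and $f_0(z')-f_0(z)=\|z'-z\|$. Then $z'-z$ is a positive multiple of $e$ and $z'\in[z,b]$, so both points lie on the half-line $\{b-se:s\ge0\}$. No $x_i$ with $m\le i<3m$ lies on this half-line. By compactness, there is $\zeta>0$, independent of $\omega$, such that
\[
|f_0(z)-f_0(x_i)|\le\|z-x_i\|-\zeta
\]
whenever $m\le i<3m$ and $z\in I\cup\{x_j:m\le j<3m,\ j\ne i\}$.

Fix $\delta=\min\{\zeta/4,h/40\}$. Define $f=f_0$ on $I$, and $f(x_i+sv_i)=f_0(x_i)+s$ for $m\le i<3m$ and $|s|\le\delta$. Moving two points along these short segments changes their distance and their difference in $f$ by at most $2\delta$ each. So $f$ is $1$-Lipschitz where defined, and we extend it to a $1$-Lipschitz function on $\R^2$.

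For every $i$ we have $f(x_i\pm\delta v_i)=f(x_i)\pm\delta$. Hence
\[
\delta-\|z-x_i-\delta v_i\|\le f(z)-f(x_i)\le\|z-x_i+\delta v_i\|-\delta .
\]
Both bounds equal $\langle v_i,z-x_i\rangle+o(\|z-x_i\|)$, so $\nabla f(x_i)=v_i$. Also $f(y_i)-f(x_i)=\|y_i-x_i\|$ for every $i$. By duality, the matching $x_i\mapsto y_i$ is optimal, and
\[
W:=W_1(P_g,P_r)=\frac1{3m}\Big[\sum_{j=1}^m(j-\omega)h+2m\delta\Big]=\frac h6\Big(m+1-2\omega+\frac{4\delta}h\Big).
\]
The function $f^*=\frac W{2\lambda}f$ attains the minimum of the right side of Eq.~(\ref{lower}), so it is optimal. This proves (b).

(iii) \emph{The step length.} The number $12\lambda/\eta-m-4\delta/h$ lies in $[-3/5,1/2]$, so it equals $1-2\omega$ for an admissible $\omega$. With this choice, $W=2\lambda h/\eta$. Therefore
\[
x_i+\eta\nabla f^*(x_i)=x_i+hv_i=x_{i+1},
\]
which proves (c). Finally, $W=\lambda/(m\eta)\ge(m-\frac12)/(12m)\ge1/13$, which proves (a).
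\end{proof}

\end{document}
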